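# False alarms in the Sock Diagram

Claude

*Autonomous unpublished manuscript*

### A sampling-independent bound for the highest peak of a significance spectrum in Gaussian noise

**Abstract**

*Context.* The spectral significance of SigSpec multiplies the squared Fourier amplitude by a sampling-dependent gain, which is displayed in the Sock Diagram. This gain is unbounded, and it can create peaks arbitrarily narrower than the Rayleigh resolution.

*Aims.* I ask how many chances of a false alarm the least favorable sampling can create in this way.

*Methods.* The chances are counted as zeros of a random entire function. Its variance is a sum of squared products of three sines, which permits a count independent of the number of measurements.

*Results.* Let $N$ be the time span multiplied by the width of the frequency band. For Gaussian white noise of known variance and any sampling, the significance exceeds $Z\log e$ somewhere in the band with probability at most $e^{-Z}(1+2n_*\sqrt{Z/\pi})$, where $n_*=2N+\frac8\pi\ln(1+N)+5$. The leading term $2N$ is optimal in the limit of high thresholds. For data on a grid of $M\ge4$ steps, searched up to the Nyquist Frequency, $n_*$ may be replaced by $M-2$, which is exactly optimal in that limit if repeated measurements are allowed. The bounds persist with unequal errors, with separate zero points for independent subsets, and with added red noise whose covariance is a positive sum of decaying exponentials, provided the spectrum is computed with the true covariance. They fail for general stationary noise.

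**Key words.** methods: data analysis – methods: statistical

## 1. Overview

Section 2 recalls the spectral significance and the Sock Diagram and poses the question. Section 3 reviews existing estimates of the False-Alarm Probability of a highest peak, and Section 4 lists what they leave open.

Section 5 derives the bound. Its first two subsections restate known material, and the new results begin in 5.3. Section 6 tests the bound on extreme samplings that can be treated analytically. A reader who only needs detection thresholds may turn to Section 7. Weights, subsets, and colored noise are discussed in Section 8. Two calculations are deferred to the appendices.

## 2. Introduction

Consider measurements at times $t_1,\dots,t_K$, containing white noise of variance $\sigma^2$. After zero-mean correction, the two Fourier Coefficients at angular frequency $\omega$ scatter over an ellipse with orientation $\theta_0$ and normalized semi-axes $\alpha_0,\beta_0$. Here $\alpha_0^2/2$ and $\beta_0^2/2$ are the eigenvalues of the covariance matrix of the $K$ points $(\cos\omega t_k,\sin\omega t_k)$.

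Reegen (2007) assigns to an amplitude $A$ and a phase $\theta$ the *spectral significance*

$$
\mathrm{sig}=\frac{KA^2\log e}{4\sigma^2}\,\mathrm{sock}(\omega,\theta),\qquad
\mathrm{sock}(\omega,\theta)=\frac{\cos^2(\theta-\theta_0)}{\alpha_0^2}+\frac{\sin^2(\theta-\theta_0)}{\beta_0^2}. \tag{1}
$$

At a single frequency, Gaussian noise exceeds a level $\mathrm{sig}$ with probability $10^{-\mathrm{sig}}$.

The plot of the second factor is the *Sock Diagram*. It bulges wherever the ellipse is about to collapse. Reegen finds variations by a factor of about 35 for ten nights of single-site photometry, and there is no general upper limit.

This normalization treats all individual frequencies equally, but it affects a search over a band. The slope of the amplitude spectrum is limited by the time span, through Bernstein's inequality. The slope of the significance spectrum is not. At a bulge, noise can produce an arbitrarily narrow peak (see 6.1), and each such peak is another chance of a false alarm. How many chances can a sock provide?

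## 3. Statistical aspects

Let the times lie in an interval of length $T$, and let the band be $I=[\omega_1,\omega_2]\subset[0,\infty)$. I write

$$
\Omega=\omega_2-\omega_1=2\pi\Delta f,\qquad N=T\Delta f .
$$

The traditional approach replaces the band by a number of independent frequencies (Scargle 1982; Horne & Baliunas 1986). Reegen (2007) suggests $K/2$ as a rough value, and Cumming (2004) uses $N$.

Zechmeister & Kürster (2009) showed that eq. 1 is, up to normalization, the least-squares spectrum of a sinusoid plus a constant (Ferraz-Mello 1981). Hence the upcrossing inequalities of Davies (1987, 2002) apply to it. Their geometric interpretation is discussed by Knowles & Siegmund (1989).

Baluev (2008) adapted these inequalities to periodograms. His rigorous bound contains an integral that depends on the sampling. He evaluated it in closed form by neglecting aliasing, and found the outcome conservative in simulations even when aliasing was strong. Delisle, Hara & Ségransan (2020) extended the integral and its approximation to correlated noise. Süveges et al. (2015) compared the closed form with methods calibrated by simulation.

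## 4. Problems

Three issues remain.

1. The rigorous integral has to be computed anew for each sampling, and its integrand can have arbitrarily narrow spikes.
2. The closed form treats the ellipse as a circle of constant size, so it omits the bulges. It is not an upper bound in general (see 6.2).
3. Weights, separate zero points, and colored noise all change the ellipse. I know of no earlier bound in terms of $N$ alone, even for unweighted white noise.

The goals of this paper are

- to prove such a bound (5.3 to 5.6),
- to bound the local rate of false alarms by means of the Sock Diagram (5.7),
- to show that the leading constant is optimal (5.8, 6.1), and
- to extend the bound to other noise models (Section 8).

## 5. False-Alarm Probability for arbitrary sampling

At each frequency, the zero-mean corrected sinusoids form a plane in data space. The significance measures the projection of the data onto this plane. False alarms accumulate as the plane turns with frequency. Although it may turn arbitrarily fast, the total amount of turning is limited.

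### 5.1. Zero-mean correction

Under the null hypothesis, the data vector $x$ consists of unknown zero points plus Gaussian noise with positive definite covariance $C$. Let $Q(x)$ be the minimum of $(x-b)^{\mathsf T}C^{-1}(x-b)$ over the admissible zero-point vectors $b$. For white noise and a single zero point,

$$
Q(x)=\frac1{\sigma^2}\sum_k(x_k-\bar x)^2=\frac1{K\sigma^2}\sum_{j<k}(x_j-x_k)^2 .
$$

Throughout Section 5, I assume only the *pair condition*

$$
Q(x)=\sum_{j<k}\kappa_{jk}(x_j-x_k)^2,\qquad \kappa_{jk}\ge0 . \tag{2}
$$

The times are ordered increasingly, and repetitions are allowed.

Let $\Lambda x$ be the vector with components $\sqrt{\kappa_{jk}}\,(x_k-x_j)$. The range of $\Lambda$ has dimension $d$, equal to $K$ minus the number of zero points. Since $|\Lambda x|^2=Q(x)$, the vector $X=\Lambda x$ is an isometric image of the whitened residual. It is therefore standard Gaussian in this range.

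Let $c(\omega)$ and $s(\omega)$ be the images of $(\cos\omega t_k)$ and $(\sin\omega t_k)$ under $\Lambda$, and put

$$
W=cs^{\mathsf T}-sc^{\mathsf T},\qquad D=|c|^2|s|^2-(c\cdot s)^2=\tfrac12\operatorname{tr}WW^{\mathsf T}.
$$

To exclude trivial cases, assume $d\ge3$ and $D\not\equiv0$.

The projection onto the plane of $c$ and $s$ is $P=WW^{\mathsf T}/D$. It extends analytically through each zero $\omega_0$ of $D$, because $W$ may first be divided by the highest power of $\omega-\omega_0$ common to its entries. Define

$$
z(\omega)=\tfrac12|PX|^2,\qquad p(\omega)=|PX|^2/|X|^2 . \tag{3}
$$

Thus $2z$ is the decrease of $Q$ achieved by fitting a sinusoid. In the setting of eq. 1, $\mathrm{sig}=z\log e$. If the sample variance is substituted for $\sigma^2$, then $\mathrm{sig}=\frac K2\,p\log e$.

### 5.2. The number of trials

For a unit vector $v$ in the plane, $P'v$ is perpendicular to the plane, where the prime denotes $d/d\omega$. Averaging uniformly over all such $v$, define

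$$
\nu(\omega)=\tfrac12\big\langle|P'v|\big\rangle,\qquad n=\int_I\nu\,d\omega .
$$

In this notation the inequalities of Davies read

$$
\widehat\Phi_{\rm FA}(Z):=\Pr\Big(\max_I z>Z\Big)\le e^{-Z}+n\,q(Z),\qquad q(Z):=2\sqrt{Z/\pi}\;e^{-Z}, \tag{4}
$$

for $Z>0$, and

$$
\Pr\Big(\max_I p>p_0\Big)\le(1-p_0)^{\frac{d-2}2}+\frac{2n\,\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\sqrt{p_0}\,(1-p_0)^{\frac{d-3}2} \tag{5}
$$

for $0<p_0<1$. Eq. 5 requires $C$ to be known only up to a factor.

A short derivation fixes the normalization. Put $\rho=|PX|$ and $v=PX/\rho$, so that $\rho'=X\cdot P'v$. Let $\psi$ rise smoothly and monotonically from 0 at $r-\varepsilon$ to 1 at $r$. Then

$$
\mathbf 1\{\max_I\rho>r\}\le\psi(\rho(\omega_1))+\int_I\psi'(\rho)\,(\rho')_+\,d\omega .
$$

Given $PX$, the mean of $(\rho')_+$ is $|P'v|/\sqrt{2\pi}$. The direction $v$ is uniform and independent of $\rho$, which has density $re^{-r^2/2}$. Taking expectations and letting $\varepsilon\to0$ gives eq. 4, with $r^2=2Z$.

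For eq. 5, replace $X$ by $X/|X|$. The density becomes $(d-2)r(1-r^2)^{(d-4)/2}$, and the factor $1/\sqrt{2\pi}$ becomes $\sqrt{1-r^2}\,\Gamma(\frac{d-2}2)/[2\sqrt\pi\,\Gamma(\frac{d-1}2)]$.

For large $Z$, $q(Z)\sim\Pr(\chi_3^2>2Z)$. I therefore call $n$ the *number of trials*, each trial having three degrees of freedom. Baluev's closed form amounts to

$$
n\approx\pi\sigma_t\Delta f, \tag{6}
$$

where $\sigma_t\le T/2$ is the standard deviation of the times.

### 5.3. The bound

**Result 1.** *Under the pair condition, for every sampling and every band,*

$$
n\le n_*(N):=2N+\frac8\pi\ln(1+N)+5 . \tag{7}
$$

*Consequently, for Gaussian noise, eqs. 4 and 5 hold with $n_*(N)$ in place of $n$.*

The proof occupies 5.4 to 5.6.

### 5.4. Trials as zeros of a random function

Let $\tilde X$ be an independent copy of $X$, and put

$$
G(\omega)=X^{\mathsf T}W\tilde X=(X\cdot c)(\tilde X\cdot s)-(X\cdot s)(\tilde X\cdot c).
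$$

This function vanishes where two independent noise series have the same Fourier phase modulo $\pi$. I claim that, for every interval $J$,

$$
\int_J\nu\,d\omega\le\mathbb E\,\#\{\omega\in J:G(\omega)=0\}. \tag{8}
$$

I use Crofton's formula in the form given by Edelman & Kostlan (1995): for a smooth curve $w$ on the unit sphere and a standard Gaussian $X$, the expected number of zeros of $X\cdot w$ is the length of the curve divided by $\pi$.

Fix $\tilde X$ and take $w=W\tilde X/|W\tilde X|$, omitting the isolated zeros of the denominator. Write $P\tilde X=\tilde\rho\,v$ with $|v|=1$. Then $v,w$ form an orthonormal basis of the plane.

Differentiating $Pw=w$ shows that the component of $w'$ perpendicular to the plane is $P'w$. Differentiating $w\cdot\tilde X=0$ determines the component along $v$. Hence

$$
w'=P'w-\frac{\tilde X\cdot P'w}{\tilde\rho}\,v .
$$

Given $P\tilde X$, the numerator is distributed as $|P'w|\,\eta$ with $\eta$ standard normal. Thus

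$$
\mathbb E|w'|=2\nu\;\mathbb E\sqrt{1+\eta^2/\tilde\rho^2}.
$$

The square root is the secant of the latitude of a uniform direction in three dimensions, and its mean is $\pi/2$. Therefore $\mathbb E|w'|=\pi\nu$, which proves eq. 8.

The classical count for zeros of exponential sums (Pólya & Szegő 1972, Part III) has an error proportional to the number of terms. For $G$ this number can be of order $K^2$. The pair condition removes the dependence on $K$.

### 5.5. Products of three sines

For a pair $e=(j,k)$, put $m_e=(t_j+t_k)/2$ and $\ell_e=(t_k-t_j)/2$. Then

$$
c_e=-2\sqrt{\kappa_e}\,\sin\omega m_e\,\sin\omega\ell_e,\qquad s_e=2\sqrt{\kappa_e}\,\cos\omega m_e\,\sin\omega\ell_e ,
$$

so that

$$
W_{ef}=4\sqrt{\kappa_e\kappa_f}\;\sin\omega\ell_e\;\sin\omega\ell_f\;\sin\omega(m_f-m_e). \tag{9}
$$

The sum $\ell_e+\ell_f+|m_f-m_e|$ is a difference of two observation times. It is therefore at most $T$.

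Now allow complex frequencies $\zeta=\omega+iy$, and define

$$
u(\omega,y)=\tfrac12\ln\sum_{e<f}|W_{ef}(\zeta)|^2 .
$$

This function is even in $y$ and equals $\frac12\ln D$ on the real axis. Sines have only real zeros, so $u$ is smooth apart from logarithmic singularities at the real zeros of $D$. For $y>0$ it satisfies

$$
\partial_yu\le T+\frac3y,\qquad |u(\omega,y)-u(\tilde\omega,y)|\le3\operatorname{arsinh}\frac{|\omega-\tilde\omega|}{2y}. \tag{10}
$$

Both inequalities pass from the individual nonzero terms to their sum. By eq. 9, it suffices to examine one factor $\sin a\zeta$ with $a>0$, whose squared modulus is $\sin^2a\omega+\sinh^2ay$.

For the first inequality,

$$
\partial_y\ln|\sin a\zeta|\le a\coth ay\le a+1/y .
$$

For the second, let $S$ and $\tilde S$ be the moduli at $\omega+iy$ and $\tilde\omega+iy$, and let $\Sigma=|\sin a\omega|+|\sin a\tilde\omega|$. Then

$$
|S^2-\tilde S^2|=|\sin a(\omega-\tilde\omega)\,\sin a(\omega+\tilde\omega)|\le a|\omega-\tilde\omega|\,\Sigma .
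$$

The Cauchy-Schwarz inequality gives $S\tilde S\ge\Sigma\sinh ay\ge ay\,\Sigma$. Hence $2\sinh|\ln(S/\tilde S)|\le|\omega-\tilde\omega|/y$, which completes the proof of eq. 10.

### 5.6. Counting the zeros

As usual for random analytic functions (e.g., Hough et al. 2009), the zeros are counted through the mean logarithm. Put $U=\mathbb E\ln|G(\zeta)|+\gamma$, where $\gamma$ is Euler's constant. Appendix A shows that

$$
0\le U-u\le\tfrac12,\qquad U=u\ \text{ on the real axis}. \tag{11}
$$

Let $\Psi(\omega,y)\ge0$ be continuous, compactly supported, and piecewise smooth on finitely many polygons. Its Laplacian $\nabla^2\Psi$ is understood to include the line masses on their edges. Green's formula gives

$$
2\pi\sum_{G(\zeta)=0}\Psi(\zeta)=\iint\ln|G|\;\nabla^2\Psi .
$$

Take expectations, discard the non-real zeros, and use eq. 8. The exchange of integrals is justified in Appendix A, and $\gamma$ drops out because $\nabla^2\Psi$ has total mass zero. This yields

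$$
2\pi\int\Psi(\omega,0)\,\nu(\omega)\,d\omega\le\iint U\,\nabla^2\Psi . \tag{12}
$$

Fix $h>0$, and put $L=\Omega/2+h$ and $\lambda=\ln(L/h)$. Let $\delta(\omega)$ be the distance from $\omega$ to the complement of $[\omega_1-h,\omega_2+h]$. Choose

$$
\Psi=\min\{1,\ \delta(\omega)\,g(|y|)\},\qquad
g(y)=\begin{cases}1/h,&0\le y\le h,\\ 1/y,&h\le y\le L,\\ (2L-y)/L^2,&L\le y\le2L,\\ 0,&y\ge 2L.\end{cases} \tag{13}
$$

Then $\Psi=1$ on the band, and $\nabla^2\Psi$ has no mass on the real axis.

In eq. 12, write $U=u+(U-u)$. Integrate the first part by parts and bound the second by eq. 11. By symmetry in $y$,

$$
\pi n\le J_1+J_2+J_3,
$$

where

$$
J_1=-\iint_{y>0}\partial_yu\,\partial_y\Psi,\qquad
J_2=-\iint_{y>0}\partial_\omega u\,\partial_\omega\Psi,\qquad
J_3=\tfrac12\iint_{y>0}(\nabla^2\Psi)_+ .
$$

Appendix B estimates these integrals using eq. 10. Their sum gives

$$
\pi n\le T(\Omega+h)+8\lambda+12.46 . \tag{14}
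$$

Set $h=\pi/T$. Then $T\Omega=2\pi N$ and $\lambda=\ln(1+N)$. Since $1+12.46/\pi<5$, Result 1 follows. ∎

### 5.7. The Sock Diagram

The same argument shows where in the band the trials can concentrate. In the setting of eq. 1, let $\mathcal S(\omega)=1/(\alpha_0\beta_0)$ be the geometric mean of the largest and smallest radius of the sock. It is a constant multiple of $D^{-1/2}$. For other noise models, put $\mathcal S=D^{-1/2}$.

**Result 2.** *Under the pair condition, at every frequency where $\mathcal S$ is finite,*

$$
\nu(\omega)\le\frac T\pi+\frac1{\pi^2}\,\mathrm{p.v.}\!\int_{-\infty}^{\infty}\ln\frac{\mathcal S(\omega)}{\mathcal S(\tilde\omega)}\;\frac{d\tilde\omega}{(\omega-\tilde\omega)^2}. \tag{15}
$$

Thus the rate can exceed $T/\pi$ only where the sock is thicker than its surroundings, in the sense of this weighted mean.

For the proof, note that $e^{iT\zeta}G(\zeta)$ is bounded and analytic in the upper half-plane. Its logarithmic modulus is therefore at most the Poisson integral of its boundary values. Taking expectations and using eq. 11 gives

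$$
\frac{U(\omega,h)-U(\omega,0)}h\le T+\frac1\pi\int\frac{u(\tilde\omega,0)-u(\omega,0)}{(\tilde\omega-\omega)^2+h^2}\,d\tilde\omega . \tag{16}
$$

The integral converges absolutely because $D$ is a nonzero trigonometric sum.

Now apply eq. 12 to $\Psi=\varphi(\omega)\,(h-|y|)_+$, where $\varphi\ge0$ is smooth and compactly supported in $\{D>0\}$. Since $U$ is bounded near that support,

$$
\pi\int\varphi\,\nu\,d\omega\le\int\varphi\;\frac{U(\omega,h)-U(\omega,0)}h\,d\omega+O(h).
$$

Insert eq. 16 and let $h\to0$. Its integral tends to the principal value, uniformly on the support of $\varphi$. As $\varphi$ is arbitrary and $\nu$ is continuous, eq. 15 follows. ∎

### 5.8. Equidistant sampling with gaps

**Result 3.** *Suppose that the pair condition holds, that all times belong to $\{0,\Delta t,\dots,M\Delta t\}$ with $M\ge4$, and that $I=[0,\pi/\Delta t]$. Then $n\le M-2$, for every pattern of gaps.*

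In this case $G$ is a sine polynomial in $\omega\Delta t$ of degree at most $M$, and almost surely it is not identically zero. It has at most $2M$ zeros per period, counted with multiplicity. By eq. 9, at least three lie at $\omega=0$. At least one lies at the Nyquist Frequency, and the others occur in pairs $\pm\omega$. Hence at most $M-2$ lie in the interior of the band, and eq. 8 applies. ∎

## 6. Tests on extreme samplings

Both examples use unweighted Gaussian white noise of unit variance and a single zero point.

### 6.1. Three bursts

For a given band, let $F(Z)$ be the supremum of $\widehat\Phi_{\rm FA}(Z)$ over all such samplings in $[0,T]$.

**Result 4.** *For every band,*

$$
2N-3\le\liminf_{Z\to\infty}\frac{F(Z)}{q(Z)}\le\limsup_{Z\to\infty}\frac{F(Z)}{q(Z)}\le n_*(N).
$$

*If the times and the band are restricted as in Result 3, with repetitions allowed, then $F(Z)/q(Z)\to M-2$.*

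The upper bounds follow from eq. 4 and Results 1 and 3. For the lower bounds, take $R$ measurements at each of the times $0,\tau,T$, and add a fixed set of single measurements, to be chosen below.

**The bulges.** Let $B(\omega)$ be the $3\times3$ matrix with rows $(1,\cos\omega t,\sin\omega t)$ for $t=0,\tau,T$. Let $B_1(\omega)$ be the corresponding matrix for the single measurements. Then

$$
\det B=4\sin\frac{\omega\tau}2\,\sin\frac{\omega(T-\tau)}2\,\sin\frac{\omega T}2 .
$$

For irrational $\tau/T$, all positive zeros are simple. Counting them factor by factor shows that the open band contains $m\ge2N-3$ of them, say $\hat\omega_1,\dots,\hat\omega_m$. We may assume $m\ge1$. On the grid, take $\tau=\Delta t$ and $T=M\Delta t$. Since $M-1$ and $M$ are coprime, there are exactly $m=M-2$ zeros, all simple.

At a simple zero, $B$ has rank 2. If $a_i$ spans its kernel, then $B'(\hat\omega_i)a_i$ lies outside its range. The vector $a_i$ describes a constant plus a nonzero sinusoid of frequency $\hat\omega_i$, and these $m$ functions of time are linearly independent.

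We may therefore choose the single measurements so that the vectors $f_i=B_1(\hat\omega_i)a_i$ are nonzero and pairwise non-parallel. On the grid, one measurement at every grid point suffices. Indeed, a combination of two of the functions involves five distinct exponentials, which are independent on five consecutive grid points.

**The limit of large bursts.** After averaging within each burst, the standardized data form a standard Gaussian vector $(X_0,X_1)$ with $X_0\in\mathbb R^3$. A model with coefficients $a$ is represented by $(\sqrt R\,Ba,\ B_1a)$.

At $\omega=\hat\omega_i+\mu/\sqrt R$, the three-dimensional model space converges, as $R\to\infty$, to

$$
\big(\operatorname{range}B(\hat\omega_i)\times\{0\}\big)+\mathbb R\,\big(\mu B'(\hat\omega_i)a_i,\ f_i\big).
$$

As $\mu$ runs through $\mathbb R$, these spaces fill a dense subset of $\mathbb R^3\times\mathbb Rf_i$. The supremum of the squared projection of the data onto them is thus $|X_0|^2+\eta_i^2$, where $\eta_i=X_1\cdot f_i/|f_i|$.

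Subtracting the squared projection onto the constant leaves $\xi_1^2+\xi_2^2+\eta_i^2$. Here $\xi_1,\xi_2$ are the components of $X_0$ perpendicular to $(1,1,1)$. Fatou's lemma gives

$$
F(Z)\ge\Pr\Big(\xi_1^2+\xi_2^2+\max_i\eta_i^2>2Z\Big). \tag{17}
$$

**High thresholds.** The event in eq. 17 is a union of $m$ events, each of probability $\Pr(\chi_3^2>2Z)\sim q(Z)$. Since $(\xi_1^2+\xi_2^2)/2$ is exponentially distributed and independent of the $\eta_i$, two of these events occur together with probability at most

$$
e^{-Z}\,\mathbb E\,e^{\min(\eta_i^2,\eta_j^2)/2}\le e^{-Z}\,\mathbb E\,e^{(\eta_i^2+\eta_j^2)/4}.
$$

The last expectation is finite, because the correlation of $\eta_i$ and $\eta_j$ is not $\pm1$. The overlaps are therefore $o(q(Z))$, and the probability in eq. 17 is asymptotic to $m\,q(Z)$. ∎

At every fixed frequency with $\det B\ne0$, the spectrum in this example tends to the constant $(\xi_1^2+\xi_2^2)/2$. Its peaks occur on the frequency scale $R^{-1/2}$, so no fixed oversampling factor resolves them for all $R$.

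Moreover, eq. 6 never exceeds $\pi N/2$. For wide bands, the bulges can therefore raise the number of trials by a factor approaching $4/\pi$ above the largest value of the closed form.

### 6.2. One burst

The span $T$ in Result 1 cannot be replaced by a fixed multiple of $\sigma_t$.

Let $N$ be an integer and $I=[0,2\pi N/T]$. Take $R$ measurements at $t=0$ and one at each time $kT/M$, $k=1,\dots,M$, where $M>2N$. The $N$ sampled functions $\sin(2\pi jt/T)$, $j=1,\dots,N$, have zero mean and are mutually orthogonal. The projections of the noise onto them are independent, so

$$
\widehat\Phi_{\rm FA}(Z)\ge1-\big(\operatorname{erf}\sqrt Z\big)^N\qquad\text{for every }R .
$$

On the other hand, $\sigma_t^2\le MT^2/(R+M)$ tends to zero as $R\to\infty$. The closed form of eqs. 4 and 6 then tends to the single-frequency value $e^{-Z}$.

Choosing $Z$, then $N$, then $R$ large makes the closed form arbitrarily small while the true probability is arbitrarily close to 1. Baluev's exact integral remains valid for this sampling.

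## 7. Practical application

Table 1 lists thresholds obtained from eqs. 4 and 7. For comparison, it includes the approximate thresholds from eq. 6 for uniform coverage, $\sigma_t=T/\sqrt{12}$.

**Table 1.** Spectral significance thresholds for a False-Alarm Probability of 1 % over the whole band, for Gaussian noise of known variance.

| $N=T\Delta f$ | Sufficient for every sampling | Closed form, uniform coverage |
|---|---|---|
| $10^2$ | 4.92 | 4.52 |
| $10^3$ | 5.93 | 5.56 |
| $10^4$ | 6.96 | 6.60 |
| $10^5$ | 7.99 | 7.63 |

In this range, protection against all samplings costs about 0.4 in spectral significance. For example, the single-site observations of 44 Tau discussed by Reegen (2007) span 81 d. A search up to $50\,\mathrm d^{-1}$ has $N=4050$, and a threshold of 6.56 is sufficient under the assumptions of Table 1.

The customary threshold $4\pi\log e\approx5.46$ corresponds to $Z=4\pi$. There the bound becomes $e^{-4\pi}(1+4n_*)$, which guarantees 1 % whenever $N\le348$.

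## 8. Further topics

### 8.1. Statistical weights

For independent errors with variances $\sigma_k^2$ and weights $w_k=\sigma_k^{-2}$, eq. 2 holds with

$$
\kappa_{jk}=\frac{w_jw_k}{\sum_lw_l}.
$$

Results 1 to 3 therefore apply, however unequal the errors are.

### 8.2. Zero-mean corrected subsets

Suppose that the data consist of statistically independent subsets, each with its own zero point. Then $Q$ is the sum of the forms of the subsets, and it satisfies eq. 2 if each of them does. The bounds hold with the overall span $T$, regardless of the number of subsets. This covers the subtraction of nightly means.

### 8.3. Colored noise

For correlated noise, $z$ in eq. 3 is the generalized least-squares periodogram considered by Delisle et al. (2020).

**Result 5.** *For a single zero point, the pair condition holds whenever*

$$
C_{jk}=\sigma_k^2\delta_{jk}+\sum_iA_i\,e^{-|t_j-t_k|/\tau_i},
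$$

*with finitely many terms and $\sigma_k,A_i,\tau_i>0$. Hence Results 1 to 3 apply. For general stationary Gaussian noise, no bound on $\widehat\Phi_{\rm FA}(Z)$ smaller than 1 can depend on $N$ and $Z$ alone.*

The sign property of $C^{-1}$ behind the first statement is known in substance from potential theory (see Schilling, Song & Vondraček 2012). The following proof uses the contraction argument of Beurling & Deny (1958).

The red component has spectral density $H(\omega^2)$, where

$$
H(r)=\sum_i\frac{2A_i/\tau_i}{r+\tau_i^{-2}} .
$$

The zeros $-\mu_l^2$ of $H$ interlace its poles, and $H'<0$ at each of them. All residues of $1/[rH(r)]$ are therefore positive, and

$$
\frac1{H(\omega^2)}=a_0+a_1\omega^2+\sum_l\frac{b_l\,\omega^2}{\omega^2+\mu_l^2},\qquad a_0,a_1,b_l,\mu_l>0 .
$$

By Plancherel's theorem, the squared norm $\|f\|^2=\frac1{2\pi}\int|\hat f(\omega)|^2/H(\omega^2)\,d\omega$ equals

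$$
a_0\!\int f^2+a_1\!\int f'^2+\sum_l\frac{b_l\mu_l}4\iint[f(t)-f(\tilde t)]^2e^{-\mu_l|t-\tilde t|}\,dt\,d\tilde t . \tag{18}
$$

The red covariance is the reproducing kernel of this norm. The usual variational formula (Kimeldorf & Wahba 1970) thus reads

$$
Q(x)=\min_{b\in\mathbb R,\ f}\Big\{\|f\|^2+\sum_k\frac{[x_k-b-f(t_k)]^2}{\sigma_k^2}\Big\}. \tag{19}
$$

Replace $x_k$, $b$, and $f$ by $|x_k|$, $|b|$, and $|f+b|-|b|$. No term of eqs. 18 and 19 increases. Hence $Q(|x_1|,\dots,|x_K|)\le Q(x)$.

Taking $x_j=1$, $x_k=-1$, and all other entries zero shows that $Q_{jk}\le0$ for $j\ne k$. The rows of the matrix of $Q$ sum to zero, since $Q$ vanishes on constants. This is eq. 2 with $\kappa_{jk}=-Q_{jk}$.

For the last statement, fix $T$ and the band, and choose $m$ distinct frequencies $\hat\omega_i$ in its interior. Take $2m+1$ equidistant times spanning $T$, with $m$ so large that the band lies below the Nyquist Frequency. Use the stationary covariance

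$$
C_{jk}=1+\sum_{i=1}^m\cos\hat\omega_i(t_j-t_k).
$$

The sampled functions $1,\cos\hat\omega_it,\sin\hat\omega_it$ form an invertible matrix $V$, by the Vandermonde determinant. Since $C=VV^{\mathsf T}$, they are orthonormal with respect to $C^{-1}$. The values $z(\hat\omega_i)$ are consequently independent and exponentially distributed. Thus $\widehat\Phi_{\rm FA}(Z)\ge1-(1-e^{-Z})^m$, which tends to 1 as $m\to\infty$. ∎

## 9. Conclusions

For Gaussian noise, and a spectrum computed with the true covariance, the question of Section 2 has the following answer.

1. Under the pair condition, a band of $N$ Rayleigh widths contains at most $2N+\frac8\pi\ln(1+N)+5$ trials, whatever the number and placement of the measurements (5.3).
2. Under the same condition, the local rate of trials is bounded in terms of the time span and the Sock Diagram (5.7).
3. The term $2N$ is approached by the actual False-Alarm Probability at high thresholds. On a grid of $M\ge4$ steps, with repetitions allowed, the worst case over the Nyquist range is exactly $M-2$ (6.1).
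4. The closed form based on the variance of the times can underestimate the False-Alarm Probability by an arbitrary factor (6.2).
5. The pair condition covers inverse-variance weights, independent subsets with separate zero points, and white noise plus exponentially correlated components. Some restriction on the covariance is necessary (Section 8).

Optimality is proved for the limit in which the threshold grows at fixed $N$. I do not claim that the coefficient 2 is attained when $N$ grows at a fixed False-Alarm Probability, and I do not know whether the logarithm in eq. 7 can be removed. The bounds concern a single search under the null hypothesis. They do not account for earlier prewhitening steps, or for noise parameters fitted to the same data other than a common scale.

## Appendix A: The mean logarithm of $G$

Fix $\zeta$ with $W(\zeta)\ne0$. Adding a multiple of $c$ to $s$ leaves $W$ unchanged. Hence

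$$
W=e^u\,(e_1e_2^{\mathsf T}-e_2e_1^{\mathsf T})
$$

with $e_1,e_2$ orthonormal in the Hermitian sense. It follows that $e^{-2u}W^*W$ is a Hermitian projection of rank 2. Its real part $V_1$ has trace 2, rank at most 4, and eigenvalues in $[0,1]$.

For real $X$ and $\tilde X$,

$$
|G|^2=e^{2u}\,(\tilde X^{\mathsf T}V_1\tilde X)\,(X^{\mathsf T}V_2X),
$$

where $V_2$ is the real part of the Hermitian projection onto $W\tilde X$. The matrix $V_2$ does not depend on $X$. It is positive semi-definite, with trace 1 and rank at most 2.

For independent standard normal $\xi_i$, the quantity $\mathbb E\ln\sum_i\lambda_i\xi_i^2$ is concave and symmetric in the $\lambda_i$. On each of the two polytopes of admissible eigenvalues, it is smallest at the vertices and largest at the center. Therefore

$$
\ln2-\gamma=\mathbb E\ln\chi_2^2\ \le\ \mathbb E\ln\tilde X^{\mathsf T}V_1\tilde X\ \le\ \mathbb E\ln(\chi_4^2/2)=1-\gamma,
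$$

$$
-\ln2-\gamma=\mathbb E\ln\chi_1^2\ \le\ \mathbb E\ln X^{\mathsf T}V_2X\ \le\ \mathbb E\ln(\chi_2^2/2)=-\gamma .
$$

Adding these gives $0\le U-u\le\frac12$. For real $\zeta$, both $V_1$ and $V_2$ are projections, and the lower bounds are attained. This proves eq. 11.

Together with $\mathbb E|G|^2=2e^{2u}$, the lower bound implies $\mathbb E\big|\ln|G|\big|\le|u|+\text{const}$. This justifies the exchanges of expectation and integration in 5.6 and 5.7.

## Appendix B: The three integrals

For fixed $y$, the graph of $\Psi$ in eq. 13 is a trapezoid or a triangle with base $2L$. Its two ramps have slopes $\pm g(y)$ and width $\min\{1/g(y),L\}$.

### B.1. The vertical term

The area under the graph is $2L-h$ for $y\le h$, and $2L-y$ for $h\le y\le2L$. Since $-\partial_y\Psi\ge0$, eq. 10 gives

$$
J_1\le\int_h^{2L}\Big(T+\frac3y\Big)\,dy=T(\Omega+h)+3\lambda+3\ln2 .
$$

### B.2. The horizontal term

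Each ramp contributes $g(y)$ times the difference of $u$ between its ends. By eq. 10,

$$
J_2\le6\int_0^{2L}g(y)\operatorname{arsinh}\frac{\min\{1/g(y),L\}}{2y}\,dy .
$$

The range $y\le h$ contributes

$$
6\int_0^1\operatorname{arsinh}\frac1{2r}\,dr=6\operatorname{arsinh}\tfrac12+3\operatorname{arsinh}2<7.219 .
$$

Using $\operatorname{arsinh}r\le r$, the ranges $[h,L]$ and $[L,2L]$ contribute at most $3\lambda$ and $3(2\ln2-1)$, respectively. Thus

$$
J_2\le3\lambda+6\ln2+4.219 .
$$

### B.3. The remainder

The positive part of $\partial_\omega^2\Psi$ consists of the two outer kinks. Its mass in $y>0$ is

$$
2\int_0^\infty g\,dy=3+2\lambda .
$$

For fixed $\omega$, the function $\Psi$ is constant up to $y=\max\{h,\delta\}$. Beyond that point it is convex, with initial slope $-\delta/\max\{h,\delta\}^2$ and final slope 0. The positive part of $\partial_y^2\Psi$ therefore has mass

$$
2\int_0^L\frac{\delta\,d\delta}{\max\{h,\delta\}^2}=1+2\lambda .
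$$

Hence $J_3\le2+2\lambda$.

The constant terms in the three estimates add up to $9\ln2+6.219<12.46$, which proves eq. 14.

## References

Baluev, R. V. 2008, MNRAS, 385, 1279

Beurling, A., & Deny, J. 1958, Acta Math., 99, 203

Cumming, A. 2004, MNRAS, 354, 1165

Davies, R. B. 1987, Biometrika, 74, 33

Davies, R. B. 2002, Biometrika, 89, 484

Delisle, J.-B., Hara, N., & Ségransan, D. 2020, A&A, 635, A83

Edelman, A., & Kostlan, E. 1995, Bull. Amer. Math. Soc., 32, 1

Ferraz-Mello, S. 1981, AJ, 86, 619

Horne, J. H., & Baliunas, S. L. 1986, ApJ, 302, 757

Hough, J. B., Krishnapur, M., Peres, Y., & Virág, B. 2009, Zeros of Gaussian Analytic Functions and Determinantal Point Processes (Providence: AMS)

Kimeldorf, G. S., & Wahba, G. 1970, Ann. Math. Statist., 41, 495

Knowles, M., & Siegmund, D. 1989, Int. Statist. Rev., 57, 205

Pólya, G., & Szegő, G. 1972, Problems and Theorems in Analysis I (Berlin: Springer)

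Reegen, P. 2007, A&A, 467, 1353

Scargle, J. D. 1982, ApJ, 263, 835

Schilling, R. L., Song, R., & Vondraček, Z. 2012, Bernstein Functions, 2nd ed. (Berlin: De Gruyter)

Süveges, M., Guy, L. P., Eyer, L., et al. 2015, MNRAS, 450, 2052

Zechmeister, M., & Kürster, M. 2009, A&A, 496, 577
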